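\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{On the Number of Secant Equations Needed to Restart a Tensor Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization methods that approximate the $p$th derivative by secant updates
periodically rebuild it from $n$ differences of the $(p-1)$th derivative. We ask
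how many differences are needed when the $p$th derivatives of the objective lie
in a linear space of dimension $D$. The answer, which we call the secant number
$\nu$, never increases with $p$ and is at most $(p!D)^{1/p}$. Counting equations
and unknowns determines it up to a factor $\log D$, and this factor cannot be
removed. Our main result is that the space need not be known: a least-change
update in a learned norm restarts at an amortized cost of about $\nu+1$
differences. The resulting method finds an $\epsilon$-stationary point, with high
probability, in $\cO(\nu^{1/p}\epsilon^{-(p+1)/p})+\widetilde{\cO}(nD)$
evaluations once $\epsilon$ is below a threshold depending only on the space. A
stability theorem gives the factor $(D^{1/p}\log n)^{1/p}$ for every $\epsilon$.
For $p\ge4$, the best previous factor was $n^{1/p}$. We also evaluate $\nu$ for
regression, partially separable and finite element objectives. On a tetrahedral
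Delaunay mesh, the Hessian may require $n$ gradient differences, while five
explicit Hessian differences always determine the third derivative.
\end{abstract}

\section{Introduction}

We are interested in solving
\begin{equation}\label{minf}
\min_{x\in\R^n} f(x),\qquad n\ge2,
\end{equation}
for a possibly nonconvex $f$ with a Lipschitz continuous $p$th derivative,
$p\ge2$. If this derivative is available, regularization methods reach
$\|\nabla f(x)\|\le\epsilon$ in $\cO(\epsilon^{-(p+1)/p})$ evaluations
\cite{BGMST}, and no method has a better dimension-free bound \cite{CDHS}.

Cartis, Jerad and Welzel \cite{CJW} obtain the same iteration count from
derivatives of order at most $p-1$. Their approximate tensor is either held fixed
or corrected by the high-order secant update of Welzel and Hauser \cite{WH}, and
it is periodically \emph{restarted} by differencing $\nabla^{p-1}f$ along all $n$
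coordinate directions. This puts a factor $n$ in their evaluation bound. By
balancing the restart period against the regularization, Doikov and Grapiglia
\cite{DG} reduce the factor to $n^{1/p}$, which to our knowledge is the best
available for $p\ge4$. More is known at low orders. For $p=2$ the factor $n^{1/3}$
is attainable \cite{ABSZ,MP}, and Mokhtari and Patitucci \cite{MP} can replace $n$
by a parameter of the Hessian's pattern. For $p=3$, He and Zhang \cite{HZ} avoid
tensors altogether and lose only logarithmic factors when the Hessian is also
Lipschitz continuous.

Here we examine the restart itself. A secant equation for a Hessian consists of
$n$ scalar equations, but one for a $p$th derivative consists of about
$n^{p-1}/(p-1)!$. In many problems the number of unknowns does not grow at this
pace. The model example of \cite{CJW} is a regression loss
$\sum_{i=1}^N\phi_i(a_i^\intercal x)$, whose derivatives of each order lie in a
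space of dimension at most $N$. This suggests that higher derivatives may be
\emph{cheaper} to estimate than Hessians. How many secant equations does a restart
need, and can this number be attained when $f$ is a black box?

For Jacobians and Hessians with a known sparsity pattern, the first question goes
back to \cite{CPR,PT}. It is usually treated by graph colouring \cite{CM}, and
Deussen and Naumann \cite{DN} extend colouring to higher derivatives. Newsam and
Ramsdell \cite{NR} showed that Vandermonde directions can do better than
colourings. The recovery of matrices in a known linear family from products with
vectors is studied in \cite{HT,Otto}, and Amsel et al.\ \cite{Amsel} approximate a
matrix from a known $D$-dimensional family with $\widetilde\cO(\sqrt D)$ products.
We have not found either question addressed for general spaces of derivative
tensors. Our contributions are as follows.

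\begin{itemize}
\item We introduce the secant number $\nu(\cS)$ of a space $\cS$ of symmetric
tensors. It is the exact cost of a restart when one knows that
$\nabla^pf\in\cS$, even among adaptive randomized procedures
(Lemmas~\ref{known} and~\ref{lower}).

\item We give a restart that is told nothing about $\cS$ and uses at most $\nu+1$
differences at almost every call, provided its difference stepsize is small enough
(Theorem~\ref{learn}).

\item We determine $\nu$ up to an unavoidable logarithm for every $\cS$
(Theorem~\ref{count}). We also prove that $\cO(D^{1/p}\log n)$ random secant
equations determine a $D$-dimensional space \emph{stably}, with a conditioning
that depends only on $n$ and $p$ (Theorem~\ref{stable}). The exponent $1/p$ is
optimal, and the result makes the difference stepsize explicit.

\item We replace $n^{1/p}$ by $\nu^{1/p}$ in the evaluation complexity, at the
price of an additive learning cost. The order of the bound is never worse than
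that of \cite{DG} (Theorem~\ref{complexity} and Corollary~\ref{cor}).

\item We compute $\nu$ exactly for generic regression problems and for sums of
functions of fewer than $p$ variables. On Delaunay meshes in $\R^d$, its
worst-case value drops from $n$ to at most $d+2$ as soon as $2p>d+1$
(Section~\ref{examples}).
\end{itemize}

Some of the exact statements are counterparts of known results in commutative
algebra and rigidity theory, and we identify these where they occur. Throughout,
arithmetic is exact and only evaluations are counted. An \emph{evaluation} returns
$\nabla^jf(x)$ for $1\le j\le p-1$ at one point $x$.

\paragraph*{Some key concepts and notations}
We write $\Sym^p$ for the symmetric $p$-tensors on $\R^n$, $P_{sym}$ for the
orthogonal projection onto them, and $T[v]\in\Sym^{p-1}$ for the contraction of
$T$ with $v$. The operator and Frobenius norms satisfy
$\|T\|\le\|T\|_F\le n^{(p-1)/2}\|T\|$ and $\|T[v]\|_F\le\|T\|_F\|v\|$.
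Orthogonality and adjoints refer to the Frobenius product. For a subspace
$\cU\subset\Sym^p$, let
\[
\partial\cU\eqdef\operatorname{span}\{T[v]: T\in\cU,\ v\in\R^n\}.
\]
\emph{Random directions} are independent and uniform on the unit sphere. From now
on, constants in $\cO(\cdot)$ depend only on $p$, and $\widetilde\cO(\cdot)$ also
hides logarithms.

Section~\ref{framework} defines the secant number and presents the two restarts.
Section~\ref{bounds} bounds this number, and Section~\ref{analysis} derives the
evaluation complexity. Section~\ref{examples} treats three classes of objectives,
and Section~\ref{conclusion} concludes.

\section{A Restart Framework Based on the Secant Number}\label{framework}

We first settle the case of a known structure. We then describe and analyse a
restart that learns the structure.

\subsection{The secant number}

\begin{assumption}\label{lip}
$f$ is $p$ times continuously differentiable and, for some $L>0$,
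$\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}\label{struct}
$\nabla^pf(x)\in\cS$ for all $x\in\R^n$, where $\cS\subset\Sym^p$ is a linear
space of dimension $D\ge1$.
\end{assumption}

Assumption~\ref{struct} always holds with $\cS=\Sym^p$. Given a point $z$, a unit
vector $v$ and $h>0$, set $Y(v)\eqdef(\nabla^{p-1}f(z+hv)-\nabla^{p-1}f(z))/h$.
Since $Y(v)=\int_0^1\nabla^pf(z+thv)[v]\,dt$, Assumption~\ref{lip} gives
\begin{equation}\label{fd}
\|Y(v)-\nabla^pf(z)[v]\|_F\le\tfrac12n^{(p-2)/2}Lh.
\end{equation}
The \emph{cost} of a restart at $z$ is the number of evaluations it makes away
from $z$.

We say that $v_1,\dots,v_k$ \emph{determine} $\cS$ if the only $T\in\cS$ with
$T[v_1]=\dots=T[v_k]=0$ is $T=0$. The \emph{secant number} $\nu=\nu(\cS)$ is the
least $k$ for which such vectors exist. It is at most $n$, it is monotone under
inclusion of spaces, and it is invariant under invertible linear changes of
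variables. To quantify conditioning, define for unit vectors
\[
\mu(v_1,\dots,v_k)\eqdef\min_{T\in\cS,\ \|T\|_F=1}\ \max_{l\le k}\|T[v_l]\|_F .
\]
For $\gamma\in(0,1)$, let $\nu_\gamma$ be the least $k\le n$ such that $k$ random
directions satisfy
\begin{equation}\label{nugamma}
\Pr[\mu(v_1,\dots,v_k)<\gamma]\le n^{-2},
\end{equation}
and let $\nu_\gamma=2n$ if there is no such $k$.

\begin{lemma}\label{known}
Suppose that Assumptions~\ref{lip} and~\ref{struct} hold.
\begin{itemize}
\item[(i)] $\nu$ random directions determine $\cS$ almost surely, and there is
$\gamma_\cS>0$, depending only on $\cS$, such that $\nu_\gamma=\nu$ for all
$\gamma\le\gamma_\cS$.
\item[(ii)] If $\mu=\mu(v_1,\dots,v_\nu)>0$ and $T$ minimizes
$\max_l\|T[v_l]-Y(v_l)\|_F$ over $\cS$, then
$\|T-\nabla^pf(z)\|_F\le n^{(p-2)/2}Lh/\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
The Gram determinant of the map $T\mapsto(T[v_l])_{l\le\nu}$ on $\cS$ is a nonzero
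polynomial in the $v_l$. It is thus almost surely nonzero at Gaussian vectors, and
normalizing them does not change the kernel. Hence $\Pr[\mu<\gamma]\to0$ as
$\gamma\to0$ for $k=\nu$, whereas $\mu=0$ for $k<\nu$. This proves (i). For (ii),
$\nabla^pf(z)$ is a competitor in the minimization. By \eqref{fd}, the tensor
$E=T-\nabla^pf(z)\in\cS$ therefore satisfies $\|E[v_l]\|_F\le n^{(p-2)/2}Lh$ for
all $l$.
\end{proof}

The genericity argument appears for matrices in \cite{Otto}. With the stepsize
\[
h=\tfrac12\,\mu\,n^{-(p-2)/2}\min\Big(\sum_{i=1}^m\|s_{k-i}\|,\,1\Big),
\]
part (ii) gives the restart inequality of \cite[Condition~2.1]{CJW} with
$\kappa_A=\kappa_B=L/2$, the same constants as for coordinate differences. If
$\cS$ is known, the methods of \cite{CJW} can therefore restart at cost $\nu$ with
no change to their analysis. This cost cannot be lowered.

\begin{lemma}\label{lower}
Consider a possibly adaptive and randomized procedure that is given $\cS$ and $z$,
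has cost less than $\nu$, and outputs a tensor $\widehat T$. For all
$\delta,\beta>0$ there is a polynomial $f$ satisfying Assumptions~\ref{lip}
and~\ref{struct} for which $\Pr[\|\widehat T-\nabla^pf(z)\|\le\delta]\le\beta$.
This remains true if evaluations also return $f(x)$.
\end{lemma}

\begin{proof}
Let $f(x)=T[x-z]^p/p!$, where $T$ is a centred Gaussian on $\cS$ with covariance
$a^2I$, and fix the procedure's random choices. The answer at $z+s$ is equivalent
to $T[s]$. By induction on the queries $z+s_l$, conditionally on the answers, the
projection of $T$ onto $\cK=\{U\in\cS:U[s_l]=0\text{ for all }l\}$ is still a
centred Gaussian with covariance $a^2I$. At the end, $\cK$ contains some $U$ with
$\|U\|_F=1$. Success requires $|\langle T-\widehat T,U\rangle_F|\le n^{p/2}\delta$,
which has probability at most $n^{p/2}\delta/a$. Take $a$ large and average over
the random choices and over $T$.
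\end{proof}

\subsection{Algorithmic description}

Suppose now that $\cS$ is unknown. Algorithm~\ref{restart} keeps a positive
definite operator $C$ on $\Sym^p$ from one call to the next, and measures tensors
by $\|T\|_C\eqdef\langle T,C^{-1}T\rangle_F^{1/2}$. It adds random secant
equations one at a time, fits them with the tensor of least norm, and stops when
this tensor predicts the next equation. If the fit needs a large norm, the
algorithm reverts to coordinate differences and records the result in $C$.

Its parameters are a bound $J$ on the number of calls, an accuracy $\delta>0$, a
failure probability $\beta\in(0,1)$ and a conditioning level $\gamma\in(0,1)$. We
set
\begin{equation}\label{params}
\theta=\frac{\beta\delta}{4J(n+1)\sqrt n},\qquad
\eta=\frac{\gamma\theta}{5\sqrt J},\qquad
h=\frac{\eta}{2Ln^{(p-1)/2}},
\end{equation}
and $C=\eta^2I$ before the first call.

\begin{algorithm}
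\caption{Least-change restart in a learned norm: \texttt{Restart}$(z)$}
\label{restart}
\begin{algorithmic}[1]
\State $\widehat T\gets0$.
\For{$i=1,\dots,n+1$}
\State Draw a random direction $v_i$ and compute $Y(v_i)$.
\State If $\|\widehat T[v_i]-Y(v_i)\|_F\le\theta$, \textbf{return}
$\widehat T$.\label{test}
\State $\widehat T\gets\argmin_{T\in\Sym^p}\|T\|_C$ s.t.\
$\|T[v_l]-Y(v_l)\|_F\le\eta$ for all $l\le i$.\label{fit}
\State If $\|\widehat T\|_C>1$, leave the loop.\label{leave}
\EndFor
\State $G\gets P_{sym}\big(\sum_{a=1}^nY(e_a)\otimes e_a\big)$.
\State If $\|G\|_C>3/4$, set $C\gets C+GG^*$.
\State \textbf{return} $G$.
\end{algorithmic}
\end{algorithm}

Testing an approximation on a fresh random vector is standard in randomized linear
algebra \cite{HMT}. Learning a subspace through occasional full observations is
used in adaptive matrix completion \cite{KS}, and the span of the Hessians of a
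sum of ridge functions is learned in \cite{FVD}. The determinant argument below is
a form of the elliptical potential lemma \cite{APS}.

\subsection{Tensor error and cost analysis}

\begin{theorem}\label{learn}
Suppose that Assumptions~\ref{lip} and~\ref{struct} hold. Let
Algorithm~\ref{restart} be called at most $J$ times, at points $z_j$ that may
depend on the earlier calls, and set
\[
\Lambda\eqdef\ln\Big(3+\frac3\eta\max_j\|\nabla^pf(z_j)\|_F\Big).
\]
Every call has cost at most $2n+1$. With probability at least $1-\beta$, every
output is within $\delta$ of $\nabla^pf(z_j)$ in operator norm, and the number of
calls with cost greater than $\nu_\gamma+1$ is at most
\begin{equation}\label{exceptional}
12D\Lambda+2Jn^{-2}+\ln(2/\beta).
\end{equation}
\end{theorem}

\begin{proof}
The first claim is immediate. Within a call, write $T_*=\nabla^pf(z)$. By
\eqref{fd} and \eqref{params},
\begin{equation}\label{data}
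\|Y(v)-T_*[v]\|_F\le\frac{\eta}{4\sqrt n},\qquad \|G-T_*\|_F\le\frac\eta4 .
\end{equation}
In particular, $T_*$ is feasible in line~\ref{fit} and $G$ has the required
accuracy. Let $\Pi$ be the orthogonal projection onto $\cS^\perp$, so that
$\|\Pi G\|_F\le\eta/4$.

\emph{Accuracy.} Suppose that $E=\widehat T-T_*$ has $\|E\|>\delta$ just before
$v_i$ is drawn. Contracting $E$ with suitable unit vectors gives $w\in\R^n$ with
$\|w\|>\delta$ and $\|E[v]\|_F\ge|w^\intercal v|$ for all $v$. Acceptance in
line~\ref{test} then forces $|w^\intercal v_i|\le2\theta$. A coordinate of a
random direction lies in $[-t,t]$ with probability at most $t\sqrt n$, so this has
conditional probability at most $2\theta\sqrt n/\delta$. There are at most
$J(n+1)$ tests. An inaccurate output thus occurs with probability at most
$\beta/2$.

\emph{Number of updates.} Let $t$ be the total number of updates of $C$. Each
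multiplies $\det C$ by $1+\|G\|_C^2>25/16$. Put $b=e^\Lambda/3\ge1$, so that
$\|G\|_F\le b\eta$. Fischer's inequality for the splitting $\cS\oplus\cS^\perp$,
followed by the arithmetic--geometric mean inequality on each block, gives
\[
(25/16)^t\le\det(C/\eta^2)\le(1+tb^2/D)^D\,e^{t/16}.
\]
Since $\ln(25/16)-1/16>1/3$, the ratio $u=t/D$ satisfies
\[
u\le3\ln(1+u)+6\ln b\le u/2+3\ln6+6\ln b .
\]
Hence $t\le12D\ln(3b)=12D\Lambda$.

\emph{Cost.} There is nothing to prove if $\nu_\gamma=2n$, so let
$k=\nu_\gamma\le n$. We may assume that the directions of all calls are drawn in
advance. Let $X$ be the number of calls with $\mu(v_1,\dots,v_k)<\gamma$. By
\eqref{nugamma} and independence, $\mathbb Ee^X\le\exp(2Jn^{-2})$. Thus
$X\le2Jn^{-2}+\ln(2/\beta)$ with probability at least $1-\beta/2$.

It remains to show that a call with $\mu(v_1,\dots,v_k)\ge\gamma$ either updates
$C$ or has cost at most $k+1$. If the loop is left in line~\ref{leave}, then
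$\|T_*\|_C\ge\|\widehat T\|_C>1$. As $C\succeq\eta^2I$, \eqref{data} gives
$\|G\|_C>3/4$, and $C$ is updated. Otherwise, either the call returns with
$i\le k$, or it reaches $i=k+1$ with $\|\widehat T\|_C\le1$. In the latter case,
let $E=\widehat T-T_*$ and $\zeta=\eta\sqrt J$. At most $J-1$ updates have been
made, so
\[
\|\Pi E\|_F^2=\|\Pi\widehat T\|_F^2\le\|\Pi C\Pi\|
\le\eta^2\Big(1+\frac{J-1}{16}\Big)\le\zeta^2 .
\]
Moreover $\|E[v_l]\|_F\le2\eta$ for $l\le k$. The tensor $E-\Pi E\in\cS$ thus has
contractions of norm at most $3\zeta$ with $v_1,\dots,v_k$, whence
$\|E\|_F\le3\zeta/\gamma+\zeta\le4\zeta/\gamma$. The residual in line~\ref{test}
is then at most $4\zeta/\gamma+\eta\le5\zeta/\gamma=\theta$, and the call returns.
\end{proof}

For $\gamma\le\gamma_\cS$, the total cost of $J$ calls is therefore at most
$(\nu+1+6/n)J+\widetilde\cO(nD)$. After the learning phase, not knowing $\cS$
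costs about one extra difference per restart.

\section{Bounds on the Secant Number}\label{bounds}

We first bound $\nu$, and then its stable counterpart $\nu_\gamma$.

\subsection{Exact secant equations}

The first result confirms that raising the order never makes a restart more
expensive.

\begin{lemma}\label{mono}
Let $\nu_j(f)$ be the secant number of
$\cS_j=\operatorname{span}\{\nabla^jf(x):x\in\R^n\}$. Then
\[
n\ge\nu_1(f)\ge\nu_2(f)\ge\dots\ge\nu_p(f).
\]
\end{lemma}

\begin{proof}
Taking limits of difference quotients gives $\partial\cS_j\subset\cS_{j-1}$. Let
the vectors $v_l$ determine $\cS_{j-1}$, and let $T\in\cS_j$ satisfy $T[v_l]=0$
for all $l$. For every $s$, the tensor $T[s]\in\cS_{j-1}$ satisfies
$T[s][v_l]=T[v_l][s]=0$. Hence $T[s]=0$, and so $T=0$.
\end{proof}

Here $\nu_1(f)$ is the dimension of the span of the gradients, the usual effective
dimension of $f$. The later terms can be bounded even when it equals $n$.

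On a subspace $\cU\subset\cS$, a secant equation provides at most
$\dim\partial\cU$ scalar equations for $\dim\cU$ unknowns. This leads to the
\emph{density}
\[
\rho(\cS)\eqdef\max_{\{0\}\ne\cU\subset\cS}\frac{\dim\cU}{\dim\partial\cU}.
\]
The next theorem shows that this count is, up to a logarithm, the only
obstruction. Its proof rests on a maximal rank argument of Flanders
\cite{Flanders}, which also underlies the comparison of commutative and
noncommutative ranks in \cite{FR}.

\begin{theorem}\label{count}
Every space $\cS$ of dimension $D\ge1$ satisfies
\[
\rho(\cS)\le\nu(\cS)\le1+(1+\rho(\cS))\ln D .
\]
For every $p\ge2$ there are spaces with $D\to\infty$, $\rho\le1$ and
$\nu\ge(1-o(1))\log_4D$.
\end{theorem}

\begin{proof}
Determining directions embed each $\cU\subset\cS$ in $(\partial\cU)^\nu$, which
gives the lower bound.

Given $\cK\subset\cS$, choose $v$ such that $T\mapsto T[v]$ has the largest
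possible rank $r$ on $\cK$. Let $\cK'$ be its kernel and $T_1[v],\dots,T_r[v]$ a
basis of its image. We claim that $\partial\cK'$ lies in this image. Otherwise,
some $T_0[u]$ with $T_0\in\cK'$ lies outside it. For small $t\ne0$, the tensors
$T_1[v+tu],\dots,T_r[v+tu]$ and $t^{-1}T_0[v+tu]=T_0[u]$ are then independent,
contradicting the maximality of $r$. Consequently
\[
\dim\cK'\le\rho\dim\partial\cK'\le\rho\,(\dim\cK-\dim\cK'),
\]
so $\dim\cK'\le e^{-1/(1+\rho)}\dim\cK$. Starting from $\cK=\cS$ and repeating,
the kernel is trivial after any number of steps exceeding $(1+\rho)\ln D$. The
examples are deferred to Appendix~\ref{applog}.
\end{proof}

There is also a sharp bound in terms of the dimension alone. It is a dual form of
a special case of Green's hyperplane restriction theorem \cite{Green}, and we
include a short direct proof.

\begin{theorem}\label{green}
If $\nu(\cS)\ge k$, then $\dim\cS\ge\binom{k+p-1}{p}$. In particular,
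$\nu\le(p!D)^{1/p}$. The first bound is attained by the space of all symmetric
tensors in $k$ variables.
\end{theorem}

\begin{proof}
We use induction on $p+k$. The cases $k=0$ and $p=1$ are clear. For
$V=(v_1,\dots,v_{k-1})$, consider the maps $A_s:T\mapsto T[s]$ and
$A_{s,V}:T\mapsto(T[s][v_l])_{l<k}$ on $\cS$. Their maximal ranks $a$ and $b$ are
attained on a common open dense set of pairs $(s,V)$. Fix such a pair. As
$\nu(\cS)\ge k$, some nonzero $T_0\in\cS$ is annihilated by $V$, and after
perturbing $s$ we have $T_0[s]\ne0$. Thus $\ker A_s$ is strictly contained in
$\ker A_{s,V}$, that is, $b<a$.

It follows that no $k-1$ vectors determine the image of $A_s$, which therefore has
secant number at least $k$. The kernel of $A_s$ has secant number at least $k-1$,
since adding $s$ to vectors that determine it gives vectors that determine $\cS$.
By induction,
\[
\dim\cS\ge\binom{k+p-2}{p-1}+\binom{k+p-2}{p}=\binom{k+p-1}{p}.
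\]
For the last claim, any $k-1$ vectors annihilate $u^{\otimes p}$ for some nonzero
$u$ supported on the $k$ variables.
\end{proof}

\subsection{Inexact secant equations}

The threshold $\gamma_\cS$ of Lemma~\ref{known} depends on a space that the user
does not know. We now show that the order $D^{1/p}$ is achieved, up to a
logarithm, at an explicit conditioning level that does not depend on $\cS$.

Let $\cK\subset\Sym^p$ have dimension $d\ge1$, and let $A_a:T\mapsto T[e_a]$ on
$\cK$. Then $\sum_aA_a^*A_a=I$, so $\Gamma\eqdef\sum_aA_aA_a^*$ has trace $d$. A
large eigenvalue of $\Gamma$ corresponds to a scalar equation shared by many
unknowns. The next lemma says that, because the tensors are symmetric, such
equations cannot carry most of the trace.

\begin{lemma}\label{light}
Let $P$ be the spectral projection of $\Gamma$ for the eigenvalues not exceeding
$\lambda=9d^{1/p}$. Then $\tr(P\Gamma)\ge cd$, where $c\eqdef4^{-p-1}$.
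\end{lemma}

\begin{proof}
See Appendix~\ref{applight}.
\end{proof}

\begin{theorem}\label{stable}
Let $R=\lceil16(p+2)c^{-1}\ln n\rceil$ and
$\gamma_0=(1+4\sqrt{n/c})^{-R}$, so that $\ln(1/\gamma_0)=\cO(\ln^2n)$. For every
$\cS\subset\Sym^p$ of dimension $D\ge1$ and every $\gamma\le\gamma_0$,
\[
\nu_\gamma=\cO(D^{1/p}\ln n).
\]
\end{theorem}

\begin{proof}
We use $R$ rounds of $k=\lceil2304\,c^{-3}D^{1/p}\rceil$ directions
$v_l=g_l/\|g_l\|$, where the $g_l$ are standard Gaussian vectors, to build spaces
$\cS=\cK_0\supset\cK_1\supset\dots\supset\cK_R$.

Consider a round that starts from $\cK=\cK_r$ of dimension $d\ge1$. With $P$ and
$\lambda$ as in Lemma~\ref{light}, put $B_a=PA_a$ and $B(g)=\sum_ag^{(a)}B_a$,
where $g^{(a)}$ are the coordinates of $g$. Define operators on $\cK$ by
\[
M=\frac1k\sum_{l=1}^kB(g_l)^*B(g_l),\qquad
\overline M=\mathbb EM=\sum_aB_a^*B_a .
\]
We have $0\preceq\overline M\preceq I$ and $\tr\overline M=\tr(P\Gamma)\ge cd$.
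Hence at least $cd/2$ eigenvalues of $\overline M$ are at least $c/2$. The formula
for Gaussian fourth moments gives
\[
\mathbb E\|M-\overline M\|_F^2\le\frac2k\sum_{a,b}\|B_a^*B_b\|_F^2
=\frac2k\tr\big((P\Gamma P)^2\big)\le\frac{2\lambda d}{k}\le\frac{c^3d}{128}.
\]
By Markov's inequality, with conditional probability at least $1/4$,
\begin{equation}\label{success}
\|M-\overline M\|_F^2\le\frac{c^3d}{64}\quad\text{and}\quad
\frac1k\sum_l\|g_l\|^2\le4n .
\end{equation}
If \eqref{success} fails, or if $\cK_r=\{0\}$, set $\cK_{r+1}=\cK_r$. Otherwise,
the Hoffman--Wielandt inequality shows that at most $cd/4$ of the ordered
eigenvalues of $M$ differ from those of $\overline M$ by more than $c/4$. So at
least $cd/4$ eigenvalues of $M$ are at least $c/4$. Let $\cK_{r+1}$ be the sum of
the eigenspaces of $M$ with eigenvalues below $c/4$.

Write $\Pi_r$ for the orthogonal projection onto $\cK_r$, and $q=4\sqrt{n/c}$.
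When \eqref{success} holds, every $U\in\cK_r$ satisfies
$\frac c4\|U-\Pi_{r+1}U\|_F^2\le\langle U,MU\rangle_F\le4n\max_l\|U[v_l]\|_F^2$.
In all cases, therefore,
\begin{equation}\label{round}
\|U-\Pi_{r+1}U\|_F\le q\max_l\|U[v_l]\|_F\qquad(U\in\cK_r).
\end{equation}
Each round multiplies the expected dimension by at most $1-c/16$. Since
$D\le n^p$, we obtain $\Pr[\cK_R\ne\{0\}]\le De^{-cR/16}\le n^{-2}$.

Suppose that $\cK_R=\{0\}$, and let $T\in\cS$ satisfy $\|T[v]\|_F\le1$ for all
$Rk$ directions. Put $a_r=\|T-\Pi_rT\|_F$. Applying \eqref{round} to $U=\Pi_rT$
gives $a_{r+1}\le a_r+q(1+a_r)$. As $a_0=0$, we get $\|T\|_F=a_R\le(1+q)^R$. Thus
$\mu\ge\gamma_0$ for these $Rk$ directions. We conclude that $\nu_\gamma\le Rk$ if
$Rk\le n$, and $\nu_\gamma\le2n<2Rk$ otherwise.
\end{proof}

\section{Complexity Analysis of \texttt{ARp-Learn}}\label{analysis}

We now place Algorithm~\ref{restart} in a regularization method. As in \cite{DG},
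the regularization parameter is proportional to the restart period. Since $\nu$ is
unknown, we take each period equal to the cost of the restart that opens it.

\begin{assumption}\label{low}
$f(x_0)-\inf f\le\Delta$, and the positive constants $L$ and $\Delta$ are known.
\end{assumption}

We seek an $(\epsilon_1,\epsilon_2)$ stationary point, that is, a point with
$\|\nabla f(x)\|\le\epsilon_1$ and
$\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$. The value $\epsilon_2=\infty$ is
allowed, and we impose it when $p=2$. For an approximate tensor $T_k$, let
\[
t_k(s)=\sum_{j=1}^{p-1}\frac1{j!}\nabla^jf(x_k)[s]^j+\frac1{p!}T_k[s]^p .
\]
We use the step conditions of \cite{CJW} in the form
\begin{equation}\label{step}
t_k(s_k)\le-\frac{\sigma\|s_k\|^{p+1}}{(p+1)!},\quad
\|\nabla t_k(s_k)\|\le\frac{2\sigma\|s_k\|^p}{p!},\quad
\lambda_{\min}(\nabla^2t_k(s_k))\ge-\frac{2\sigma\|s_k\|^{p-1}}{(p-1)!}.
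\end{equation}
They hold, for instance, at a global minimizer of
$t_k(s)+\sigma\|s\|^{p+1}/(p+1)!$. For $m\ge1$, define
\[
\sigma(m)=6(p+1)Lm,\qquad
r(m)=\min\Big[\Big(\frac{\epsilon_1}{4\sigma(m)}\Big)^{\frac1p},
\Big(\frac{\epsilon_2}{4\sigma(m)}\Big)^{\frac1{p-1}}\Big],
\]
\begin{equation}\label{N}
\cN(m)=\frac{2(p+1)!\,\Delta}{\sigma(m)r(m)^{p+1}}
=\cO\Big(\Delta\max\Big[(mL)^{\frac1p}\epsilon_1^{-\frac{p+1}p},\
(mL)^{\frac2{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big]\Big).
\end{equation}
The functions $mr(m)$, $\cN(m)$ and $m/\cN(m)$ are nondecreasing.

\begin{algorithm}
\caption{$p$th-order regularization with learned restarts: \texttt{ARp-Learn}}
\label{main}
\begin{algorithmic}[1]
\Require $x_0,\epsilon_1,\epsilon_2,L,\Delta,\beta,\gamma$. Initialize
Algorithm~\ref{restart} with $\delta=Lr(1)$ and $J=\lfloor\cN(1)\rfloor+1$.
\State Evaluate at $x_0$ and set $k\gets0$.
\For{epochs $j=1,\dots,J$}
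\State $T_k\gets\texttt{Restart}(x_k)$, and let $m_j$ be the cost of this call.
\For{$i=1,\dots,m_j$}
\State Compute $s_k$ satisfying \eqref{step} with $\sigma=\sigma(m_j)$.
\State Evaluate at $x_{k+1}=x_k+s_k$, and \textbf{return} $x_{k+1}$ if it is
$(\epsilon_1,\epsilon_2)$ stationary.
\State Let $T_{k+1}$ be $T_k$ or its PSB update along $s_k$, and set
$k\gets k+1$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The PSB update is the symmetric tensor nearest to $T_k$ in Frobenius norm that
satisfies $T[s_k]=\nabla^{p-1}f(x_{k+1})-\nabla^{p-1}f(x_k)$. Let
$\widetilde T_k=\int_0^1\nabla^pf(x_k+ts_k)\,dt$. Both choices of $T_{k+1}$
satisfy $\|T_{k+1}-\widetilde T_k\|\le\|T_k-\widetilde T_k\|$; for PSB, see
\cite[Theorem~4.1(d)]{WH} and \cite[Lemma~4.3]{CJW}. Since $\widetilde T_k$ is
within $L\|s_k\|/2$ of both $\nabla^pf(x_k)$ and $\nabla^pf(x_{k+1})$,
\begin{equation}\label{drift}
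\|T_{k+1}-\nabla^pf(x_{k+1})\|\le\|T_k-\nabla^pf(x_k)\|+L\|s_k\|.
\end{equation}

\begin{lemma}\label{epoch}
Suppose that Assumptions~\ref{lip} and~\ref{low} hold. Consider an epoch of length
$m$ whose restart has error at most $\delta$ and in which the algorithm does not
return. Let $\bar r^{\,p+1}$ be the mean of $\|s_k\|^{p+1}$ over the epoch. Then
$\bar r>r(m)$, and over the epoch $f$ decreases by at least
\[
\frac{m\,\sigma(m)\,\bar r^{\,p+1}}{2(p+1)!}\ge\frac{m\Delta}{\cN(m)} .
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(m)$ and $\hat r=\max[\bar r,r(m)]$. The power mean inequality
gives $\sum_k\|s_k\|\le m\bar r$ and $\sum_k\|s_k\|^p\le m\bar r^{\,p}$. By
\eqref{drift}, all tensor errors in the epoch are at most
$\delta+Lm\bar r\le2Lm\hat r$.

Some step of the epoch has $\|s_k\|\le\bar r$. For this step, Taylor's theorem and
\eqref{step} yield
\begin{align*}
\|\nabla f(x_{k+1})\|&\le(2\sigma+L+2Lm)\hat r^{\,p}\le4\sigma\hat r^{\,p},\\
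-\lambda_{\min}(\nabla^2f(x_{k+1}))&\le(2\sigma+L+2Lm)\hat r^{\,p-1}
\le4\sigma\hat r^{\,p-1}.
\end{align*}
If $\hat r=r(m)$, the algorithm would return. Hence $\hat r=\bar r>r(m)$. Taylor's
theorem and the first condition in \eqref{step} now give, at every step,
\[
f(x_k)-f(x_{k+1})\ge\frac{\sigma-L}{(p+1)!}\|s_k\|^{p+1}
-\frac{2Lm\bar r}{p!}\|s_k\|^p .
\]
Summing and using $\sigma-L-2(p+1)Lm\ge\sigma/2$ completes the proof.
\end{proof}

We can now state the complexity of \texttt{ARp-Learn}. The algorithm has no access
to $\cS$, $D$ or $\nu$.

\begin{theorem}\label{complexity}
Suppose that Assumptions~\ref{lip}--\ref{low} hold. With probability at least
$1-\beta$, Algorithm~\ref{main} returns an $(\epsilon_1,\epsilon_2)$ stationary
point after
\begin{equation}\label{total}
\cO\Big(\min\big[\cN(\nu_\gamma)+nD\bar\Lambda+n\ln(2/\beta),\ \
\cN(n)+n\big]\Big)
\end{equation}
evaluations, where
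$\bar\Lambda=\ln\big(3+3n^{p/2}\eta^{-1}
(\|\nabla^pf(x_0)\|+Lr(1)\cN(2n+1))\big)$.
\end{theorem}

\begin{proof}
We work on the event of Theorem~\ref{learn}. By Lemma~\ref{epoch} and
Assumption~\ref{low}, the epochs in which the algorithm does not return satisfy
\begin{equation}\label{budget}
\sum_j\frac{m_j}{\cN(m_j)}\le1 .
\end{equation}
There are thus at most $\cN(1)<J$ of them, and the algorithm returns.

Let $d_j$ be the decrease of $f$ in such an epoch. By Lemma~\ref{epoch}, the
distance travelled in it is at most
\[
m_j\bar r_j\le\frac{2(p+1)!\,d_j}{\sigma(m_j)r(m_j)^p}
\le\frac{d_j}\Delta\,r(1)\cN(2n+1).
\]
All restart points therefore lie within $r(1)\cN(2n+1)$ of $x_0$, and so
$\Lambda\le\bar\Lambda$.

Epoch $j$ uses at most $2m_j\le6n$ evaluations. By \eqref{budget}, the epochs
before the last use at most $2\cN(2n+1)$ evaluations in total, which gives the
second bound. Those among them with $m_j\le\nu_\gamma+1$ use at most
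$2\cN(\nu_\gamma+1)$. By \eqref{exceptional}, the other epochs, including the
last, use at most
\[
6n\big(12D\bar\Lambda+2Jn^{-2}+\ln(2/\beta)+1\big).
\]
Since $J\le\cN(1)+1$, the first bound follows.
\end{proof}

The parameter $\gamma$ enters $\bar\Lambda$ only through $\ln(1/\gamma)$, so it is
cheap to take it small.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{lip}--\ref{low} hold, and run Algorithm~\ref{main}
with $\epsilon_1=\epsilon$, $\epsilon_2=\infty$ and
$\gamma=\min[\gamma_0,\epsilon]$. With probability at least $1-\beta$, it finds a
point with $\|\nabla f(x)\|\le\epsilon$ in
\[
\cO\Big(D^{1/p^2}(\ln n)^{1/p}L^{1/p}\Delta\,\epsilon^{-(p+1)/p}\Big)
+\widetilde\cO(nD)
\]
evaluations. If $\epsilon\le\gamma_\cS$, the first term can be replaced by
$\cO(\nu^{1/p}L^{1/p}\Delta\,\epsilon^{-(p+1)/p})$.
\end{corollary}

\begin{proof}
Combine \eqref{N} and \eqref{total} with Theorem~\ref{stable} and
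Lemma~\ref{known}(i).
\end{proof}

The leading term improves on the factor $n^{1/p}$ of \cite{DG} whenever
$\nu=o(n)$. For example, let $f$ be a sum of $\cO(n)$ unknown functions, each of a
bounded number of unknown linear forms. Then $D=\cO(n)$, and the factor is
$\widetilde\cO(n^{1/p^2})$ at every accuracy. This is $n^{1/16}$ against $n^{1/4}$
for $p=4$, and $n^{1/4}$ against the general bound $n^{1/3}$ of \cite{ABSZ,MP} for
$p=2$. For $p=3$, the bound of \cite{HZ} is already dimension-free, and the
benefit of our restart is that it delivers the tensor itself. If $\cS$ is known,
Lemmas~\ref{known}(ii) and~\ref{epoch} give the deterministic bound
$\cO(\cN(\nu)+\nu)$ with no learning term.

\section{Application to Structured Objectives}\label{examples}

We now evaluate the secant number for three classes of problems. By invariance, the
values also apply when the structure is hidden by an unknown linear change of
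variables.

\subsection{Regression}

If $f(x)=\sum_{i=1}^N\phi_i(a_i^\intercal x)$, we may take
$\cS=\operatorname{span}\{a_i^{\otimes p}\}$. Theorem~\ref{green} gives
$\nu\le(p!N)^{1/p}$ for all data. For almost all data the value can be found
exactly.

\begin{theorem}\label{ridge}
Let $Q_k=\binom{n+p-1}p-\binom{n-k+p-1}p$. For almost all $a_1,\dots,a_N$, the
secant number is the least $k$ with $Q_k\ge\min[N,Q_n]$. In particular, one secant
equation suffices if $N\le\binom{n+p-2}{p-1}$.
\end{theorem}

\begin{proof}
The kernel of $T\mapsto(T[v_l])_{l\le k}$ on $\Sym^p$ consists of the symmetric
tensors on the orthogonal complement of the $v_l$. The rank of this map is thus at
most $Q_k$, with equality for $v_l=e_l$. The powers $a^{\otimes p}$ span $\Sym^p$.
For $v_l=e_l$ and some, hence almost all, data, the images of the
$a_i^{\otimes p}$ therefore span a space of dimension $\min[N,Q_k]$. Taking $k=n$
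gives $D=\min[N,Q_n]$. So $k$ directions can determine $\cS$ if and only if
$Q_k\ge D$.
\end{proof}

With $N=n(n+1)/2$ generic samples, the Hessian needs $n$ differences and the third
derivative needs one.

\subsection{Partially separable functions}

Let $f=\sum_Ff_F$ be partially separable \cite{GT}, with each $f_F$ depending only
on the variables in a set $F\subset\{1,\dots,n\}$, called an element. We index the
entries of a symmetric tensor by multisets $\alpha$ of size $p$. The associated
space $\cS$ consists of the tensors with $T_\alpha=0$ unless the support of
$\alpha$ is contained in an element. Let $w$ be the largest size of an element.

\begin{theorem}\label{sparse}
We have $\max[w,\rho]\le\nu\le p\rho$. If $p>w$, then $\nu=w$, whatever the number
of elements and their overlaps. Both upper bounds are achieved by the directions
$v_l=(1^{l-1},2^{l-1},\dots,n^{l-1})$.
\end{theorem}

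\begin{proof}
The space $\cS$ contains all symmetric tensors in $w$ of the variables, so
$\nu\ge w$. Also $\nu\ge\rho$ by Theorem~\ref{count}.

Suppose that $v_1,\dots,v_k$ annihilate a nonzero $T\in\cS$. For a multiset
$\alpha'$ of size $p-1$, the \emph{fibre} $(T_{\alpha'+i})_{i=1}^n$ is orthogonal
to these vectors. By the Vandermonde determinant, every nonzero fibre has at least
$k+1$ nonzero entries.

Let $\cU\subset\cS$ be the space of tensors that vanish wherever $T$ does. Then
$\dim\cU$ is the number of $\alpha$ with $T_\alpha\ne0$, and $\dim\partial\cU$ is
the number of nonzero fibres. Each entry lies in at most $p$ fibres, so
$(k+1)\dim\partial\cU\le p\dim\cU$ and $k+1\le p\rho$. Hence no such $T$ exists
for $k=\lfloor p\rho\rfloor$.

Now let $p>w$, and choose $\alpha$ with $T_\alpha\ne0$ whose support is maximal.
It has a repeated index. Removing one copy gives a multiset $\alpha'$ with the
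same support. Its fibre is nonzero and, by maximality, vanishes outside this
support. Thus $k+1\le w$, and no such $T$ exists for $k=w$.
\end{proof}

The directions are those of \cite{NR}. The case $p>w$ is dual to the familiar fact
that a face ring modulo a linear system of parameters is spanned by squarefree
monomials \cite{Stanleybook}.

Colouring can be far from optimal here. For $f=\sum_{i<j}\phi_{ij}(x_i,x_j)$, two
Hessian differences determine the third derivative. A scheme that differences
along the indicator vectors of colour classes needs $n$ classes, because it cannot
detect $(e_i-e_j)^{\otimes3}$ if $i$ and $j$ have the same colour.

\subsection{Finite element meshes}

Let $\xi_1,\dots,\xi_n\in\R^d$, $n\ge d+2$, be nodes of which no $d+2$ lie on a
common sphere or hyperplane. The faces of their Delaunay mesh are the sets of
nodes lying on a sphere with no node inside. Take one variable per node and the
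faces as elements, as for an energy discretized by linear finite elements.
Theorem~\ref{sparse} bounds $\nu$ independently of the mesh when $p>d+1$. In fact,
half of this order is enough.

We use the hard Lefschetz theorem for polytopes, due to Stanley \cite{Stanley} for
rational vertices and to McMullen \cite{McMullen} in general. Let $\mathcal P$ be
a simplicial $e$-polytope in $\R^e$ with vertices $y_1,\dots,y_n$ and the origin in
its interior. Let $\mathcal A=\bigoplus_j\mathcal A_j$ be the quotient of
$\R[t_1,\dots,t_n]$ by the monomials whose support is not a proper face of
$\mathcal P$ and by the $e$ components of $\sum_it_iy_i$. Let $\ell=\sum_it_i$.
The theorem states that $\mathcal A_j=0$ for $j>e$, and that multiplication by
$\ell^{e-2j}$ is a bijection from $\mathcal A_j$ to $\mathcal A_{e-j}$ for
$j\le e/2$.

\begin{theorem}\label{mesh}
If $2p>d+1$, then $\nu\le d+2$ for every such mesh, and $\cS$ is determined by the
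vectors of nodal values of the functions
$1,\ \xi^{(1)},\dots,\xi^{(d)},\ \|\xi\|^2$. If $2p\le d+1$, then for every
$n\ge d+2$ there is such a mesh with $\nu=n$.
\end{theorem}

\begin{proof}
The points $(\xi_i,\|\xi_i\|^2)$ are the vertices of a simplicial polytope of
dimension $e=d+1$. Empty spheres correspond to supporting hyperplanes, so every
face of the mesh is a face of the polytope. We translate the polytope to put the
origin in its interior, which does not change the span of the $d+2$ directions.

A tensor $T$ defines a linear functional on the forms of degree $p$ by
$t^\alpha\mapsto T_\alpha$. The equation $T[v]=0$ says that this functional
vanishes on the multiples of $\sum_iv_it_i$. If $T\in\cS$ is annihilated by the
$d+2$ directions, the functional therefore descends to
$\mathcal A_p/\ell\mathcal A_{p-1}$. For $2p>e$ this quotient is zero, since
either $p>e$ or $\mathcal A_p=\ell^{2p-e}\mathcal A_{e-p}$. Hence $T=0$.

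For $2p\le d+1$, let $\xi(t)=(t,t^2,\dots,t^d)$ and $\xi_i=\xi(i)$. The function
$u(t)=\|\xi(t)\|^2$ has a positive $(d+1)$th derivative for $t>0$. By Rolle's
theorem, no sphere or hyperplane contains $d+2$ nodes. Given distinct indices
$i_1,\dots,i_p$, let $\pi$ be the polynomial of degree at most $d$ that
interpolates $u$ with multiplicity two at each $i_l$ and multiplicity $d+1-2p$ at
$1/2$. By the interpolation error formula, for $t\ge1$ the difference
$u(t)-\pi(t)$ is a positive multiple of
$(t-\frac12)^{d+1-2p}\prod_l(t-i_l)^2$. Since $\pi(t)$ is an affine function of
$\xi(t)$, the chosen nodes lie on an empty sphere. Every set of $p$ nodes is thus
a face, so $\cS=\Sym^p$ and $\nu=n$.
\end{proof}

The tensors annihilated in this proof are the affine stresses of Lee \cite{Lee},
and the case $p=d=2$ is Dehn's rigidity theorem for convex polyhedra. For $p=2$,
the secant number of a sparsity pattern is the graph parameter that Gross and
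Sullivant \cite{GS} relate to rigidity in a statistical setting.

\section{Conclusion and Perspectives}\label{conclusion}

The cost of restarting a tensor method is the secant number of the space spanned
by the $p$th derivatives. For several common classes of objectives it equals $n$
for the Hessian and is bounded one order higher. A least-change update in a
learned norm attains this cost, up to about one difference per restart, with no
description of the structure. The evaluation complexity improves accordingly.

Several questions remain. Our lower bound concerns a single restart, and we do not
claim that $\nu^{1/p}$ is optimal for the whole minimization.
Algorithm~\ref{main} uses $L$ and $\Delta$, and a version based on the
parameter-free regularization rule of \cite{CJW} would be of interest. Finally,
the stepsize \eqref{params} is far too small for floating-point use and we report
no experiments. A version of Theorem~\ref{stable} with polynomial conditioning
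would be a first step towards a practical implementation.

\appendix
\section{Deferred Proofs of Section~\ref{bounds}}

\subsection{The examples in Theorem~\ref{count}}\label{applog}

We identify symmetric tensors with homogeneous polynomials, so that contraction
becomes directional differentiation up to a constant. Let $j\ge4$ and $N=2j+1$,
and take as variables $(s,y,u)\in\R^N\times\bigwedge^{j+1}\R^N\times\R^N$. Let
$\cS$ consist of the polynomials $\langle\omega(u)\wedge s,\,y\rangle$, where
$\omega$ is a homogeneous polynomial of degree $p-2$ with values in
$\bigwedge^j\R^N$. The polynomial determines $\omega$, and
$\binom Nj\le D\le4^jN^{p-2}$.

Differentiation with respect to $s_a$ acts as $W_a\omega=\omega\wedge e_a$. In the
standard bases,
\[
\sum_aW_a^*W_a=(N-j)I=(j+1)I,\qquad\sum_aW_aW_a^*=(j+1)I.
\]
For $\cU\subset\cS$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\cU$
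and $\sum_aW_a\cU$. The latter space embeds in $\partial\cU$, so
\[
(j+1)\dim\cU=\sum_a\|\Pi'W_a\Pi\|_F^2\le\sum_a\|\Pi'W_a\|_F^2
\le(j+1)\dim\partial\cU .
\]
Hence $\rho\le1$.

Now take any $k=j-3$ directions $(s_l,y_l,u_l)$. Choose $b\ne0$ orthogonal to all
the $u_l$, and independent vectors $s_1',\dots,s_k'$ whose span contains all the
$s_l$. The $j$-vectors $\omega_0$ divisible by $s_1'\wedge\dots\wedge s_k'$ satisfy
$\omega_0\wedge s_l=0$ and form a space of dimension $\binom{j+4}3$. This exceeds
$kN$ by $(j^3-3j^2+56j+42)/6>0$. So some nonzero $\omega_0$ in this space also
satisfies the $kN$ equations $\langle\omega_0\wedge e_a,y_l\rangle=0$. The element
of $\cS$ given by $\omega(u)=(b^\intercal u)^{p-2}\omega_0$ is then annihilated by
all $k$ directions. Thus $\nu\ge j-2\ge(1-o(1))\log_4D$. \qed

\subsection{Proof of Lemma~\ref{light}}\label{applight}

The successive truncations below are in the spirit of chain rules for smooth
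entropies \cite{Renner}. For $X\succeq0$ and an orthogonal projection $Q$, with
$Q^\perp=I-Q$, we have
\begin{equation}\label{pinch}
X\preceq2QXQ+2Q^\perp XQ^\perp,
\end{equation}
because the difference of the two sides is $(Q-Q^\perp)X(Q-Q^\perp)$.

Let $\Gamma_p$ be the orthogonal projection of $(\R^n)^{\otimes p}$ onto $\cK$,
and let $\Gamma_j$ be its partial trace over $p-j$ factors. Since $\cK$ consists of
symmetric tensors, it does not matter which factors are traced out. We have
$\Gamma_{p-1}=\Gamma$ and $\Gamma_0=d$. Put $\tau=\tr(P\Gamma)$.

Apply \eqref{pinch} with $Q=I\otimes P$. Since $\Gamma_p\preceq I$ and
$P^\perp\preceq\Gamma_{p-1}/\lambda$, we obtain
$\Gamma_p\preceq\frac2\lambda I\otimes\Gamma_{p-1}+2Q\Gamma_pQ$, and the last term
has trace $2\tau$. Tracing out the last $p-j$ factors gives
\begin{equation}\label{chain}
\Gamma_j\preceq\frac2\lambda\,I\otimes\Gamma_{j-1}+Z_j,\qquad
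Z_j\succeq0,\quad\tr Z_j=2\tau\qquad(1\le j\le p).
\end{equation}

Let $t_j=d(8/\lambda)^j$, let $Q_j$ be the spectral projection of $\Gamma_j$ for
the eigenvalues greater than $t_j$, and let $b_j=\tr(Q_j\Gamma_j)$. Then $b_0=0$.
Also $b_p=d$, because $t_p=(8/9)^p<1$. Using \eqref{pinch} with
$Q=I\otimes Q_{j-1}$, and then \eqref{chain} in the term containing $Q^\perp$, we
find
\[
\Gamma_j\preceq2Q\Gamma_jQ+\frac{4t_{j-1}}\lambda I+2Q^\perp Z_jQ^\perp .
\]
Here $\tr(Q\Gamma_jQ)=b_{j-1}$ and $4t_{j-1}/\lambda=t_j/2$. Multiplying by $Q_j$,
taking traces and using $t_j\tr Q_j\le b_j$ yields
\[
b_j\le2b_{j-1}+\tfrac12b_j+4\tau,\qquad\text{that is,}\qquad
b_j\le4b_{j-1}+8\tau .
\]
Therefore $d=b_p\le\frac83(4^p-1)\tau\le4^{p+1}\tau$. \qed

\end{document}
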